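# CONVERGENCE RATE OF THE DEPENDENT BOOTSTRAP TO EFRON'S BOOTSTRAP FOR VECTOR MEANS ON CONVEX AND TAME SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $m$ vectors from an arbitrary population of $N$ points in $\mathbf R^d$, with or without replacement. We prove that the two laws of the sum differ by at most $Cd^{C}m/N$ on every convex set, where $C$ is an absolute constant. The order $m/N$ is optimal, and the constant must grow at least linearly in $d$. The same order holds on every tame (for example, semialgebraic) family of sets, with a constant depending only on the family. Thus the dependent bootstrap with $k$ copies of $n$ observations is within $O(m/(nk))$ of Efron's bootstrap for Student's statistic, correlations, and regression coefficients in fixed dimension, whatever the data.

**Key words.** dependent bootstrap, sampling without replacement, rate of convergence, convex sets, o-minimal structures, Littlewood–Offord problem

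## 1. Introduction

This paper determines the order of the worst-case distance between the dependent and the classical bootstrap distributions of a nonlinear function of sample means.

Let $X_1,\dots,X_n$ be observations. Efron's bootstrap [6] draws $m$ of them with replacement. The dependent bootstrap of Smith and Taylor [17], [18] draws $m$ items without replacement from $k$ copies of each observation, that is, from a population of size $N=nk$. The case $k=1$ is subsampling.

Volodin, Ordóñez Cabrera, and Hu [20] showed that the dependent bootstrap mean obeys the same exponential inequality and complete convergence theorem as the classical one, with no assumption on the dependence among the observations. Confidence intervals require more than this. They use the whole resampling distribution, usually of a studentized or otherwise nonlinear statistic. We ask whether these distributions can also be compared for arbitrary data.

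We first recall what is known about the two kinds of sampling. Hoeffding [12] compared expectations of convex functions of the sum, and Kallenberg [13] obtained asymptotic equivalence in the form of limit theorems. The variation distance between the samples is of order $\min(1,m^2/N)$, by Freedman [9]. Bounds that need only $m/N$ to be small are known for populations with boundedly many distinct values (Diaconis and Freedman [4]), for characteristic functions (Bobkov [3]), and for observations smoothed by noise (Han and Niles-Weed [11]). Accordingly, the general passage from subsampling to the $m$ out of $n$ bootstrap assumes either $m^2/n\to0$ [16] or that the statistic is insensitive to ties [2].

The closest methods are those of Arak and Zaitsev [1], who approximate convolutions on the line uniformly over all distributions. Götze and Zaitsev [10] extended such estimates to convex polyhedra, with constants depending on the number of faces. Studentized statistics lead to curved boundaries, which these estimates do not cover.

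Our main result is the following. Let $\widehat S$ and $S^*$ be the sums of $m$ draws without and with replacement from any $N$ points of $\mathbf R^d$. Then
$$\sup_{A\ \mathrm{convex}}\bigl|\mathbf P\{\widehat S\in A\}-\mathbf P\{S^*\in A\}\bigr|\le Cd^{C}\frac mN .$$
The same holds over any tame family of sets, with a constant depending on the family. No moment, nondegeneracy, or nonlattice condition is imposed. We also show that for convex sets the factor $d^C$ cannot be replaced by $o(d)$.

The proof places both schemes in one analytic family, whose members with negative parameter are Pólya urns (section 2). The main difficulty is to show that an urn sum is very rarely close to a curved boundary (section 3). Anticoncentration on sets in convex position and on tame sets was studied by Fox, Kwan, and Spink [8]. Here we need neighborhoods of boundaries, and a bound far below the usual Littlewood–Offord rate. The theorem and a complete convergence corollary are in section 4.

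Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a tame family is under discussion, in which case they may depend on it.

## 2. The dependent bootstrap in an analytic family

Fix $a_1,\dots,a_N\in\mathbf R^d$, repetitions allowed, and $1\le m\le N$. Put $f=m/N$. A sample is described by its multiplicities $w=(w_1,\dots,w_N)$, where $\sum w_i=m$, and its sum is $S(w)=\sum w_ia_i$. Let $\Sigma$ be the finite set of all values of $S$. For complex $t$ define
$$\mu_t(w)=\frac{m!}{\prod_i w_i!}\cdot\frac{\prod_i\prod_{0\le j<w_i}(f-jt)}{\prod_{0\le j<m}(m-jt)},\qquad \mu_t(\varphi)=\sum_w\mu_t(w)\varphi(w).$$
These functions of $t$ are analytic for $|t|\le1$.

**PROPOSITION 1.** *The measure $\mu_0$ describes sampling with replacement, and $\mu_f$ describes sampling without replacement. For $t\le0$, the measure $\mu_t$ describes the first $m$ terms of the following infinite exchangeable sequence. Draw number $j+1$ is a fresh uniform index with probability $m/(m+j|t|)$. Otherwise it repeats a uniformly chosen earlier draw.*

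*Proof.* The first two claims follow by substitution. In the sequence described, an index seen $l$ times among the first $j$ draws comes next with probability $(f+l|t|)/(m+j|t|)$. Multiplying these probabilities gives both exchangeability and the formula. ∎

For $t\le0$ each draw is uniform. The values of a function at two different draws have correlation $|t|/(m+|t|)$. Hence for $-1\le t\le0$ the variance of a sum over $m$ draws is at most twice its value at $t=0$.

If $h(x)=\int e^{i\langle\eta,x\rangle}\nu(d\eta)$, let $\|h\|_{\mathcal F}$ denote the total variation of $\nu$.

**PROPOSITION 2.** *Let $I\subset\{1,\dots,N\}$ and $\lambda=f|I|$. Suppose that*
$$\varphi(w)=h_{w_I}\Bigl(\sum_{i\notin I}w_ia_i\Bigr),$$
*where $w_I=(w_i)_{i\in I}$ and $\|h_{w_I}\|_{\mathcal F}\le W$ for every $w_I$. Then $|\mu_t(\varphi)|\le CWe^{5\lambda}$ for all complex $|t|\le1/4$.*

*Proof.* Put $\psi(u)=t^{-1}\log(1+t(u-1))$, read as $u-1$ when $t=0$. Let $\gamma_j$ be the Taylor coefficients of $e^{f\psi(u)}$ at zero, and let $\gamma_*$ be the coefficient of $u^m$ in $e^{m\psi(u)}$. The binomial series gives
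$$\mu_t(w)=\frac1{\gamma_*}\prod_i\gamma_{w_i},\qquad \gamma_*=\frac{m^m}{m!}(1-t)^{m/t-m}\prod_{j<m}\Bigl(1-\frac{jt}m\Bigr).$$
The sum $\sum_{j<m}\log(1-jt/m)$ differs by at most $1/3$ from
$$m\int_0^1\log(1-st)\,ds=-m-(m/t-m)\log(1-t).$$
By Stirling's formula, $|\gamma_*|\ge c/\sqrt m$.

Expanding the logarithm shows that the Taylor coefficients of $\psi$ have absolute sum at most $4$, so $\sum_j|\gamma_j|\le e^{4f}$. It also shows that $|\psi(u)-(u-1)|\le|u-1|^2/4$ on the unit circle. Hence $\operatorname{Re}\psi(u)\le-(1-\operatorname{Re}u)/2$ there.

Fix $w_I$ and $\eta$, and put $\zeta_j=e^{i\langle\eta,a_j\rangle}$. The sum of $\prod_{j\notin I}\gamma_{w_j}\zeta_j^{w_j}$ over the remaining multiplicities is a Taylor coefficient of $\exp\{f\sum_{j\notin I}\psi(u\zeta_j)\}$. Write $\rho e^{i\alpha}$, $0\le\rho\le1$, for the average of these $\zeta_j$. By Cauchy's formula the coefficient has modulus at most
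$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Bigl\{-\frac{m-\lambda}2\bigl(1-\rho\cos(\theta+\alpha)\bigr)\Bigr\}\,d\theta .$$
Since $1-\rho\cos x\ge(1-\cos x)/2$, this is at most $C/\sqrt m$ when $\lambda\le m/2$. When $\lambda>m/2$ it is at most $1\le e^\lambda/\sqrt m$. Now integrate over $\eta$, sum over $w_I$ at a cost of $e^{4\lambda}$, and divide by $|\gamma_*|$. ∎

## 3. Technical lemmas

The first lemma carries information from negative to positive values of $t$.

**LEMMA 1.** *Let $F$ be analytic on $|t|\le1/4$, with $|F|\le\beta e^L$ there and $L\ge1$. Suppose that $|F|\le\beta$ on $[-1/8,0]$. Then*
$$|F(f)-F(0)|\le CL^2f\beta\qquad\text{for }0\le f\le1/(8L^2).$$

*Proof.* Let $T$ be the Taylor polynomial of $F$ of degree $p=\lceil2L\rceil$. By Cauchy's estimates, $|F-T|\le\beta e^L2^{-p}\le\beta$ on $|t|\le1/8$. Schwarz's lemma then gives $|F(f)-T(f)|\le8f\beta$.

Also $|T|\le2\beta$ on $[-1/8,0]$. Markov's inequality for polynomials, applied $j$ times, gives $|T^{(j)}(0)|\le2\beta(16p^2)^j$. Hence $|T(f)-T(0)|\le2\beta(e^{16p^2f}-1)\le CL^2f\beta$. ∎

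For a real random variable $Y$ put $Q(Y)=\sup_x\mathbf P\{x\le Y\le x+1\}$. The next lemma is a simple version of Arak's structure theorem for sums with large concentration [1]. We include a proof.

**LEMMA 2.** *Let $Y,Y_1,\dots,Y_q$ be i.i.d. and real, and let $Q(Y_1+\dots+Y_q)\ge2^{1-s}$ for an integer $s\ge1$. Then there are numbers $y_0,b_1,\dots,b_s$ such that, with $\Lambda(b)=\{\sum\sigma_jb_j:\sigma_j\in\{0,\pm1\}\}$,*
$$\mathbf P\{\operatorname{dist}(Y-y_0,\Lambda(b))>1\}\le\frac{12s}q,\qquad \mathbf E\min\{1,(Y-y_0)^2\}\le\frac{C4^s}q .$$

*Proof.* Let $D_i=Y_i-Y_i'$, where the $Y_i'$ are independent copies. Suppose that $\mathbf P\{\operatorname{dist}(D_1,\Lambda(b))>1\}>4s/q$ for every $b\in\mathbf R^s$.

Inspect $D_1,\dots,D_q$ in turn. Select $D_i$ if its distance from the set $\Lambda$ generated by the earlier selections exceeds $1$, and stop after $s$ selections. By comparison with a binomial variable, fewer than $s$ are selected with probability at most $2^s(1-2s/q)^q<2^{-s}$.

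The subset sums of the selected numbers are more than $1$ apart. Moreover, $\sum Y_i$ has the law of $\sum(Y_i'+\delta_iD_i)$, where the $\delta_i$ are independent fair $0$–$1$ variables. Therefore $Q(\sum Y_i)<2^{-s}+2^{-s}$, a contradiction. So the probability in question is at most $4s/q$ for some $b$.

Esseen's inequality [7] states that $Q(\sum Y_i)\le C(q\,\mathbf E\min\{1,D_1^2\})^{-1/2}$. Thus $\mathbf E\min\{1,D_1^2\}\le C4^s/q$. By Markov's inequality, both bounds hold conditionally on some value $Y_1'=y_0$, with an extra factor $3$. ∎

We turn to the geometry. From now on the $\varepsilon$'s with subscripts are independent uniform signs, and $\mathbb B$ is the closed Euclidean unit ball. For a basis $B=(v_1,\dots,v_d)$ let $\Pi(B)=\{\sum x_uv_u:|x_u|\le1\}$.

Call $A\subset\mathbf R^d$ *$\Gamma$-regular*, where $\Gamma\ge d$, if the following holds. For all $g\ge1$, all $y\in\mathbf R^d$, and all bases $B_0,B_1,\dots,B_g$ such that $Z=\Pi(B_0)$ satisfies $\Gamma Z\subset\Pi(B_j)$ for $1\le j\le g$,
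$$\mathbf P\{R\in\partial A+Z\}\le\Gamma g^{-1/3},\qquad R=y+\sum_{i=1}^{gd}\varepsilon_iv_i .\tag{1}$$
Here $v_1,\dots,v_{gd}$ lists the vectors of $B_1,\dots,B_g$. Regularity is preserved by complements and by invertible affine maps.

Let $R_i^\pm$ be $R$ with $\varepsilon_i$ set equal to $\pm1$. We use the identity
$$\mathbf E\,\varepsilon_ih(R)=\tfrac12\mathbf E\,[h(R_i^+)-h(R_i^-)]\tag{2}$$
and the standard bound, valid for finite $V\subset[-H,H]^p$,
$$\mathbf E\max_{\sigma\in V}\langle\varepsilon,\sigma\rangle\le H\sqrt{2p\log|V|}.\tag{3}$$
Bounding edge crossings by a correlation with few sign patterns is an idea from Kane [14].

**LEMMA 3.** *Every closed convex set $K\subset\mathbf R^d$ is $Cd^2$-regular.*

*Proof.* Take $\Gamma>d$ and put $K'=K+Z$. Let $\ell(x)$ be $x$ minus its Euclidean projection on $K'$. This is the gradient of a convex function, so $\sigma_i(x)=\operatorname{sign}\langle\ell(x),v_i\rangle$ is nondecreasing in the direction $v_i$. It vanishes on $K'$. If $x\in K'$ and $x\pm2v_i\notin K'$, then $\sigma_i(x\pm2v_i)=\pm1$. Let $R^i$ be $R$ with the $i$th sign reversed. By (2),
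$$\sum_i\mathbf P\{R\in K',\ R^i\notin K'\}\le\mathbf E\langle\varepsilon,\sigma(R)\rangle .$$

Suppose that $R\in x+Z$ with $x\in\partial K$. Take a linear functional $\ell'$ that is maximal on $K$ at $x$, normalized by $\max_Z\ell'=1$. Then $R\in K'\subset\{\ell'\le\ell'(R)+2\}$. Put
$$\tau_i=\operatorname{sign}\ell'(v_i)\cdot\mathbf 1\{|\ell'(v_i)|>1\}.$$
Since $\sum_{v\in B_j}|\ell'(v)|\ge\Gamma>d$, at least $g$ of the $\tau_i$ are nonzero. If $\varepsilon_i\tau_i=-1$, then $R^i\notin K'$, and there are at least $(g-\langle\varepsilon,\tau\rangle)/2$ such indices. Setting $\tau=0$ when $R\notin\partial K+Z$, we obtain
$$g\,\mathbf P\{R\in\partial K+Z\}\le\mathbf E\langle\varepsilon,\tau\rangle+2\,\mathbf E\langle\varepsilon,\sigma(R)\rangle .$$

Each of $\sigma$ and $\tau$ is determined by the signs of at most $2gd$ fixed affine functions on $\mathbf R^d$. Each therefore takes at most $(Cgd)^d$ values. By (3), the probability is at most $Cd\sqrt{\log(Cgd)/g}\le Cd^2g^{-1/3}$. ∎

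A family $\{A_\theta\}$ of subsets of $\mathbf R^d$, with a finite-dimensional parameter $\theta$, is *tame* if $\{(\theta,x):x\in A_\theta\}$ is definable in an o-minimal expansion of the real field. By Wilkie's theorem [21], this includes every family described by one formula built from polynomials, the exponential function, inequalities, logical connectives, and quantifiers over the reals.

Families defined from a tame family by first-order formulas are again tame. We use three facts from [5, Chapters 3–5].

- **(T1)** The members of a tame family have a uniformly bounded number of connected components.
- **(T2)** For each member $A$, the boundary $\partial A$ is Lebesgue null. If $A\ne\emptyset$, then $\dim(\overline A\setminus A)<\dim A$.
- **(T3)** A tame family has finite Vapnik–Chervonenkis dimension, so it has at most $(g+1)^C$ traces on any $g$ points.

**LEMMA 4.** *For every tame family there is a $\Gamma$ such that all its members are $\Gamma$-regular.*

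*Proof.* Put $T=\partial A+Z$. We first show that, for large $\Gamma$, the set $T$ contains no translate of $\Pi(B)$ when $\Gamma Z\subset\Pi(B)$.

In the coordinates of $B$, such a translate is a cube of side $2$. By (T2) there is a grid of mesh $1/M$ with no vertex on $\partial A$. The cube contains at least $M^d$ closed cells. If a cell meets $\partial A$, take a face of least dimension that does. This face has positive dimension and its relative boundary misses $\partial A$. It therefore contains a whole component of the intersection of $\partial A$ with its affine span.

There are at most $CM^{d-1}$ such spans, and each face lies in at most $2^d$ cells. By (T1), at most $CM^{d-1}$ cells meet $\partial A$. For a large fixed $M$ some cell misses $\partial A$, and its center is outside $T$ if $\Gamma>2M$.

For $B=(v_1,\dots,v_d)$, $e\in\{\pm1\}^d$, and $0\le u\le d$, define
$$T_u(B,e)=\Bigl\{x:\ x-\sum_{j\le u}[0,2]\,e_jv_j\subset T\Bigr\}.$$
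Then $T_0=T$, and $T_d=\emptyset$ for each of $B_1,\dots,B_g$. Count the maximal intervals of the ray $x-[0,\infty)v_u$ on which the indicator of $T_{u-1}(B,e)$ is constant, and let $h_{B,u}(x)$ be the sum of these counts over $e$. By (T1), $h_{B,u}\le C$. This function is nondecreasing in the direction $v_u$. It increases by at least $1$ along any segment in that direction on which one of the indicators is not constant.

Suppose that $R\in T$. Let $B$ be one of the $g$ bases and let $e$ be its signs in $R$. For some $u$ we have $R\in T_{u-1}(B,e)\setminus T_u(B,e)$. The segment from $R$ to $R-2e_uv_u$ then starts in $T_{u-1}(B,e)$ and leaves it. List the $gd$ functions $h_{B_j,u}$ as a vector $h$. By (2),
$$g\,\mathbf P\{R\in T\}\le2\,\mathbf E\langle\varepsilon,h(R)\rangle .$$

For each $u$ and each of the boundedly many values $l$, the sets $\{B:h_{B,u}(x)=l\}$, indexed by $(x,A,Z)$, form a tame family. By (T3), $h(x)$ takes at most $(g+1)^C$ values. Now (3) gives $\mathbf P\{R\in T\}\le C\sqrt{\log(g+1)/g}$, which implies (1). ∎

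The rate in (1) is too slow for our purpose. We amplify it by repeatedly pairing nearly equal sums, in the spirit of the differencing method of Karmarkar and Karp [15].

Call a list of vectors *separated* if any $d$ signed sums $\rho_1,\dots,\rho_d$, taken over disjoint nonempty sublists, form a basis with $\Pi(\rho_1,\dots,\rho_d)\supset\mathbb B$. Put $r_0=\lceil(C_0\Gamma)^{C_0}\rceil$, where $C_0$ is a sufficiently large absolute constant.

**LEMMA 5.** *Let $A$ be $\Gamma$-regular, let $r\ge r_0$, and let $v_1,\dots,v_r$ be separated. Then for every $y$,*
$$\mathbf P\Bigl\{\operatorname{dist}\Bigl(y+\sum\varepsilon_iv_i,\ \partial A\Bigr)\le\frac1r\Bigr\}\le2r^{-12}.$$

*Proof.* Keep $r$ fixed. Let $\pi(p)$ be the supremum of this probability over all $y$ and all separated lists of length $p$. Put $g=\lceil r^{1/2}\rceil$ and $b=\lceil r^{1/250}\rceil$. We claim that for $r^{0.6}\le p\le r$,
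$$\pi(p)\le r^{-1/7}\pi(p')+r^{-13},\qquad p'=\lfloor p/(2b)\rfloor.\tag{4}$$
Since $p'\ge p/(4b)$ and $(4b)^{84}\le r^{0.4}$, the lemma follows from $84$ applications of (4).

Choose disjoint bases $B_1,\dots,B_g$ from the list, each maximizing the absolute determinant among the vectors not yet used. By Cramer's rule, all vectors available at step $j$ lie in $\Pi(B_j)$. Put $P=\Pi(B_g)$ and $Z=P/(d\Gamma)$. Then $\Gamma Z\subset\Pi(B_j)$ for every $j$, and $\mathbb B\subset P$.

At least $p/2$ vectors remain, all in $P$. Form $p'$ groups of $b$ of them, and condition on the signs of any left over. The $2^b$ signed sums of a group lie in $bP$. Cut $bP$ into $(br^2)^d$ translates of $P/r^2$, and pair off sign patterns whose sums lie in the same cell. At most one pattern per cell is unpaired. So some group has an unpaired pattern with probability at most $r(br^2)^d2^{-b}\le r^{-13}$.

Otherwise, condition on the pair to which each group's pattern belongs. The sum of a group is then a constant plus $\varepsilon'v'$, where $\varepsilon'$ is a new independent sign. The vector $v'\in P/r^2$ is half the difference of the two sums, hence a signed sum over a nonempty part of the group. The $p'$ vectors $v'$ are therefore separated.

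The whole sum is now $R+R'$, where $R$ has the form in (1) and $R'=\sum\varepsilon'v'\in P/r$. If it is within $1/r$ of $\partial A$, then $R\in\partial A+2P/r\subset\partial A+Z$. This has probability at most $\Gamma g^{-1/3}\le r^{-1/7}$. Given $R$, the original event has probability at most $\pi(p')$. This proves (4). ∎

The last lemma is the key step. It approximates an indicator very accurately for negative $t$ while keeping control for complex $t$.

**LEMMA 6.** *Let $A$ be $\Gamma$-regular with $\Sigma\cap\partial A=\emptyset$, and put $\chi(w)=\mathbf 1_A(S(w))$. For every integer $r\ge r_0$ there is a function $\varphi_r$ with $0\le\varphi_r\le\chi$ such that*
$$\mu_t(\chi-\varphi_r)\le4r^{-12}\quad(-1/8\le t\le0),\qquad|\mu_t(\varphi_r)|\le e^{r^5}\quad(|t|\le1/4).$$

*Proof.* If $m<r^4$, take $\varphi_r=\chi$ and apply Proposition 2 with $I=\{1,\dots,N\}$. So assume $m\ge r^4$, and put
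$$l=\lfloor m/r\rfloor\ge r^3,\qquad q=\lfloor l/2\rfloor,\qquad s=r^2 .$$

*Step 1: coordinates.* Let $U$ be a sum of $q$ independent uniform draws. Let $\xi$ be independent and uniform on a ball centered at zero. Take the ball so small that adding $r$ of its points to a point of $\Sigma$ never changes membership in $A$.

The set $\mathcal L$ of linear functionals $\ell$ with $Q(\ell(U+\xi))\ge2^{1-s}$ is bounded and contains a neighborhood of zero. Choose $\ell_1,\dots,\ell_d\in\mathcal L$ whose absolute determinant is at least half the supremum, and use them as coordinates. By Cramer's rule, every $\ell\in\mathcal L$ now has coefficients at most $2$ in modulus, so $|\ell|\le2\sqrt d<r$. Consequently,
$$\mathbf P\{U+\xi\in H\}<2^{1-s}\quad\text{for every slab }H\text{ of width }1/r.\tag{5}$$

On the other hand, $Q(\ell_u(U))\ge Q(\ell_u(U+\xi))\ge2^{1-s}$. So Lemma 2 applies to each coordinate of a uniform draw. Translate the population, and $A$ accordingly, so that $y_0=0$ in every coordinate. None of these choices depends on $t$.

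*Step 2: the sum avoids the boundary.* Fix $t\in[-1/8,0]$ and run the sequence of Proposition 1 for $m+rl\le2m$ draws. Take $r$ disjoint blocks of length $l$ among the first $m$ draws, and $r$ more among the rest. Add an independent copy of $\xi$ to each block sum, and call the results $U_1,\dots,U_r$ and $U_1',\dots,U_r'$. Let $\Xi$ be the total noise in the first $r$ blocks, and put $v_j=(U_j-U_j')/2$.

Interchanging $U_j$ and $U_j'$ preserves the joint law. Hence $S+\Xi$ is distributed as $y+\sum\varepsilon_jv_j$, where $y$ is random and the signs are independent of $(y,v_1,\dots,v_r)$.

To study $U_j$ given all draws and noise outside its block, we may assume by exchangeability that this block comes last. Each of its draws is a repeat with probability at most $1/5$, independently. By Hoeffding's inequality [12], there are at most $l/4$ repeats except with probability $e^{-l/200}$. In that case at least $q$ of its draws are fresh and never repeated. Given the pattern of repeats, these are independent uniform draws, independent of the other terms. By (5), $U_j$ falls in any given slab of width $1/r$ with conditional probability at most $2^{1-s}+e^{-l/200}\le2^{2-s}$.

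Let $\rho_1,\dots,\rho_d$ be signed sums of the $v_j$ over disjoint nonempty index sets. Each $\rho_u$ contains a term $\pm U_j/2$ that is absent from the others. So $\rho_u$ lies within $1/(4r)$ of the span of the others with probability at most $2^{2-s}$.

There are at most $(2d+1)^r$ choices of the sums. Thus none of these events occurs, except with probability $d(2d+1)^r2^{2-s}\le r^{-12}$. When none occurs, all vectors of the dual bases have length at most $4r$, and so the list $(4rv_j)$ is separated. Put $\delta=1/(8r^2)$. Lemma 5, applied to $4rA$, gives
$$\mathbf P\{\operatorname{dist}(S+\Xi,\partial A)\le2\delta\}\le3r^{-12}.\tag{6}$$

*Step 3: the sum of the ordinary draws lies in a small set.* Let $I$ consist of those $i$ for which some coordinate of $a_i$ is farther than $1$ from the corresponding set $\Lambda(b)$. Call the other indices ordinary. By Lemma 2,
$$\lambda=f|I|\le12dsm/q\le Cdr^3.$$
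Write $S=S'+S''$, where $S'=\sum_{i\notin I}w_ia_i$, and put $M=8^s$.

Consider one coordinate. The number of ordinary draws in which it exceeds $1$ in modulus has mean at most $Cr4^s$. Its sum over the other ordinary draws has variance at most $Cr4^s$, and a mean $z$ that does not depend on $t$. By the inequalities of Markov and Chebyshev, except with probability $Cr2^{-s}$, this coordinate of $S'$ lies within $2M$ of
$$z+\Bigl\{\sum n_jb_j:\ n_j\in\mathbf Z,\ |n_j|\le M\Bigr\}.$$
Let $G$ be the product of these $d$ neighborhoods. It does not depend on $t$, and
$$\mathbf P\{S'\notin G\}\le r^{-12},\qquad\operatorname{vol}(G+\delta\mathbb B)\le\bigl((2M+1)^s(4M+2)\bigr)^d\le e^{Cdr^4}.\tag{7}$$

*Step 4: the approximation.* Let $A^\circ=\{x\in A:\operatorname{dist}(x,\partial A)>\delta\}$, and let $\kappa$ be the uniform density on $\delta\mathbb B$. Put
$$h_y=\mathbf 1_{(G+\delta\mathbb B)\cap(A^\circ-y)}*\kappa,\qquad\varphi_r(w)=\mathbf E_\Xi\,h_{S''+\Xi}(S').$$
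We have $0\le h_y(x)\le\mathbf 1_A(x+y)$, with equality on the right if $x\in G$ and $\operatorname{dist}(x+y,\partial A)>2\delta$. Since $\mathbf 1_A(S+\Xi)=\chi$, it follows that $0\le\varphi_r\le\chi$. The first bound of the lemma follows from (6) and (7).

By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|h_y\|_{\mathcal F}\le\bigl(\operatorname{vol}(G+\delta\mathbb B)/\operatorname{vol}(\delta\mathbb B)\bigr)^{1/2}\le e^{Cdr^4}.$$
Apply Proposition 2 for each value of $\Xi$ and average. This gives $|\mu_t(\varphi_r)|\le e^{Cdr^4}\le e^{r^5}$. ∎

## 4. Convergence rates for the dependent bootstrap distribution

We can now prove the main result.

**THEOREM.** *Let $\widehat S$ and $S^*$ be the sums of $m\le N$ uniform draws without and with replacement from $a_1,\dots,a_N\in\mathbf R^d$. Put*
$$\Delta(A)=\bigl|\mathbf P\{\widehat S\in A\}-\mathbf P\{S^*\in A\}\bigr|.$$

(i) *There is an absolute constant $C$ such that $\Delta(A)\le Cd^Cm/N$ for every convex set $A$.*

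(ii) *For every tame family $\mathcal A$ there is a constant $C(\mathcal A)$, independent of $m$, $N$, and the population, such that $\Delta(A)\le C(\mathcal A)\,m/N$ for every $A\in\mathcal A$.*

(iii) *There is an absolute constant $c>0$ such that, for all $d\ge3$ and $2\le m\le N$, some population and some convex set satisfy*
$$\Delta(A)\ge c\min\{1,\ \min(d,m)\,m/N\}.$$

Some comments precede the proof.

*Remarks.* 1. For the dependent bootstrap take $N=nk$. The bounds hold for every realization of the data, and the set $A$ may depend on the data. The order $1/k$ for $m=n$ is sharp already on the line. For the data $1,0,\dots,0$, as $n\to\infty$, the probabilities of a zero sum tend to $(1-1/k)^k$ and $e^{-1}$.

2. Student's statistic is a function of the sum of the vectors $(X_i,X_i^2)$. Its sublevel sets form one semialgebraic family, with the level, the centering, and $m$ as parameters. So (ii) bounds the Kolmogorov distance between its two resampling distributions by $Cm/(nk)$, under any fixed convention for division by zero. The same argument applies, in fixed dimension, to correlations, least squares coefficients, Hotelling's statistic, and eigenvalues of the sample covariance matrix.

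3. For all these statistics, the case $k=1$ shows that the $m$ out of $n$ bootstrap is consistent in Kolmogorov distance exactly when subsampling is, provided $m/n\to0$.

4. As $m/N\to0$, the two schemes agree uniformly on convex sets if $d$ is at most a small power of $N/m$. By (iii), they need not agree if $\min(d,m)\ge N/m$. Our exponent in (i) is large, and we have not determined the true growth of the constant between $d$ and $d^C$.

*Proof of the theorem.* First let $A$ be $\Gamma$-regular with $\Sigma\cap\partial A=\emptyset$. We show that
$$\Delta(A)\le Cr_0^{10}f.\tag{8}$$
This is trivial unless $32r_0^{10}f\le1$. Put $r_j=2^jr_0$, and let $J$ be the largest index with $32r_J^{10}f\le1$. With the functions of Lemma 6, define
$$F_0(t)=\mu_t(\varphi_{r_0}),\qquad F_j(t)=\mu_t(\varphi_{r_j}-\varphi_{r_{j-1}}),\quad1\le j\le J.$$
Lemma 1 applies to $F_j$ with $L=2r_j^5$, taking $\beta=1$ for $j=0$ and $\beta=4r_{j-1}^{-12}$ for $j\ge1$. Summing over $j$ gives
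$$|\mu_f(\varphi_{r_J})-\mu_0(\varphi_{r_J})|\le Cf\Bigl(r_0^{10}+\sum_{j\ge1}r_j^{-2}\Bigr)\le Cr_0^{10}f .$$
Since $\mu_f$ is a probability measure and $\varphi_{r_J}\le\chi$,
$$\mathbf P\{\widehat S\in A\}\ge\mu_f(\varphi_{r_J})\ge\mathbf P\{S^*\in A\}-4r_J^{-12}-Cr_0^{10}f .$$
The maximality of $J$ gives $r_J^{-12}\le Cf$. The same argument for the complement of $A$ completes the proof of (8).

(i) Replace $A$ by a small closed neighborhood of the convex hull of $A\cap\Sigma$. This convex set has the same intersection with $\Sigma$, and its boundary misses $\Sigma$. Apply Lemma 3 and (8).

(ii) The closed $\eta$-neighborhoods of the members of a tame family form a tame family, with $\eta$ as a further parameter. If $A$ is closed and $\eta$ is small, the neighborhood has the same intersection with $\Sigma$ as $A$, and its boundary misses $\Sigma$. So Lemma 4 and (8) prove the claim for closed sets.

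In general, put $A_0=A$ and $A_{j+1}=\overline{A_j}\setminus A_j$. By (T2), $A_{d+1}=\emptyset$. Hence $\mathbf 1_A=\sum_{j=0}^d(-1)^j\mathbf 1_{\overline{A_j}}$, and each $\overline{A_j}$ ranges over a tame family of closed sets.

(iii) Let $j=\min\{m,\lfloor(d+1)/2\rfloor\}\ge2$ and $M=\lceil jN/(2m)\rceil$, so that $M\le jN/m\le N$. Put $a_i=(1,i,\dots,i^{2j-2},0,\dots,0)$ for $i\le M$, and let the other points be zero. Let $H$ be the half-space where the first coordinate is at most $j$. Let $K\subset H$ be the convex hull of all sums of at most $j$ distinct points among $a_1,\dots,a_M$, including the empty sum. Then $\mathbf P\{\widehat S\in K\}=\mathbf P\{\widehat S\in H\}$.

Suppose that sampling with replacement gives $\nu\le j$ nonzero draws, with set of indices $T$, and that $i\in T$ is repeated. The polynomial
$$p(x)=\bigl(1-(x-i)^2\bigr)\prod_{u\in T\setminus\{i\}}\Bigl(\frac{x-u}{i-u}\Bigr)^2$$
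has degree at most $2j-2$. It equals $1$ at $i$, vanishes on the rest of $T$, and is nonpositive at all other integers. Its coefficients define a linear functional that is at most $1$ on $K$ and at least $2$ at $S^*$. So $S^*\in H\setminus K$, and therefore
$$\Delta(H)+\Delta(K)\ge\mathbf P\{\nu\le j\text{ and some nonzero draw is repeated}\}.$$

The variable $\nu$ is binomial with mean in $[j/2,j]$, and $\mathbf P\{\max(2,j/4)\le\nu\le j\}\ge c$. Indeed, for $j\ge20$ we have $\mathbf P\{\nu\le j\}\ge1/2$ and $\mathbf P\{\nu<j/4\}\le e^{-j/16}$. For $j<20$ we use $\mathbf P\{\nu=j\}\ge(2e)^{-j}$.

Given such a value of $\nu$, a repetition has probability at least $1-e^{-\nu(\nu-1)/(2M)}\ge c\min\{1,jm/N\}$. Hence one of $H$ and $K$ satisfies (iii). ∎

We finish with a Baum–Katz type statement in the manner of [20]. It concerns the whole resampling distribution and needs no moments. Let $\mathbf P^*$ denote probability given the data, and read suprema with outer probability.

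**COROLLARY.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbf R^d$ with an arbitrary law, and let $\mathcal A$ be a tame family. Let $\widehat S_n$ be the dependent bootstrap sum with $m(n)\le n$ draws and any number $k(n)\ge1$ of copies. Put*
$$D_n=\sup_{A\in\mathcal A}\bigl|\mathbf P^*\{\widehat S_n\in A\}-\mathbf P\{X_1+\dots+X_{m(n)}\in A\}\bigr|.$$
*If $b_n>0$ and $nb_n^2/(m(n)\log n)\to\infty$, then for every real $\gamma$ and every $\varepsilon>0$,*
$$\sum_{n=1}^\infty n^\gamma\,\mathbf P\{D_n\ge\varepsilon b_n\}<\infty .$$
*The same holds for Efron's bootstrap with $m(n)$ draws.*

*Proof.* By (ii), applied at most twice, passing to $k(n)=1$ changes $D_n$ by at most $2C(\mathcal A)m(n)/n=o(b_n)$. So let $k(n)=1$, and put $q=\lfloor n/m(n)\rfloor$.

Following Hoeffding [12], write the resampling law as the average, over permutations of the data, of the empirical measure of $q$ disjoint block sums. For each permutation these sums are i.i.d. with the target law. By (T3), the uniform deviation $D$ of their empirical measure over $\mathcal A$ satisfies $\mathbf ED\le Cq^{-1/2}$ [19, sections 2.6 and 2.14]. The bounded differences inequality then gives $\mathbf Ee^{cqD^2}\le C$.

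By convexity, the same bound holds for $D_n$. Thus $\mathbf P\{D_n\ge\varepsilon b_n\}\le Ce^{-c\varepsilon^2qb_n^2}$, which decreases faster than any power of $n$. ∎
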